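# Limits of Approximation for the Integrated Clustering and Machine Setup Model for PCB Manufacturing

Claude

*Autonomous unpublished manuscript*

## Abstract

The Integrated Clustering and Machine Setup (ICMS) model groups $K$ printed circuit board jobs so as to minimize setup time plus processing time. Magazine, Polak and Sharma proved it NP-hard. We show that, with arbitrary retrieval times and data written in binary, it is NP-hard to approximate within $K^{1-\varepsilon}$ for every $\varepsilon>0$. The exponent is optimal.

Our principal result concerns a feederbank with evenly spaced sleeves, which the earlier proof does not cover. Unless NP has quasi-polynomial time algorithms, no polynomial time algorithm attains the ratio $2^{(\log N)^{1-\varepsilon}}$ on instances of length $N$. This holds even with unit batches and requirements of zero or one. For evenly spaced sleeves we also prove strong NP-hardness and give a heuristic with ratio $\lceil K^{1/3}\rceil$.

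**Keywords:** Printed circuit board assembly, product clustering, feeder assignment, hardness of approximation, probabilistically checkable proofs.

## 1. Introduction

A manufacturer of printed circuit boards (PCBs) must decide which jobs will share a machine setup, and where each type of component will be stored during that setup. Sharing saves changeovers, but it pushes some components farther from the insertion head. Large instances of this problem are solved by heuristics. We ask what such a heuristic can guarantee.

Ball and Magazine gave an early optimization model of component insertion.[1] Cohn, Magazine and Polak combined clustering and sleeve assignment in the ICMS model and solved it by branch-and-price.[2] Magazine, Polak and Sharma proved ICMS NP-hard and proposed a neighborhood search.[3] Their reduction embeds facility location with uniform fixed costs, and therefore set covering. With a theorem of Dinur and Steurer, it rules out the ratio $(1-\varepsilon)\ln K$ unless P = NP.[4] We know of no stronger bound for ICMS. Moreover, all sleeves but one have retrieval time zero in that reduction, so it says nothing about evenly spaced sleeves.

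Related models include the job grouping problem of Tang and Denardo, which has a magazine capacity in place of retrieval times.[5] Fattahi, Eshragh, Aslani and Rabiee studied the clustering of rankings around a prescribed number of central rankings.[6]

The closest work in method concerns dense subgraphs. Khot's quasi-random probabilistically checkable proof produces, in subexponential time, hypergraphs in which it is hard to tell whether some vertex set contains more than its random share of the edges.[7] Hair and Sahai gave a deterministic adaptation, whose running time is also more than quasi-polynomial.[8] Manurangsi proved almost-polynomial hardness for densest subgraphs under the Exponential Time Hypothesis.[9] These results concern one good vertex set, which may contain very few of the edges. In ICMS every job must be produced, so a reduction needs a small family of good sets that covers all jobs. Feige and Kilian met a similar difficulty in passing from independent sets to coloring.[10]

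We prove the following.

* **Arbitrary retrieval times, binary data.** Approximation within $K^{1-\varepsilon}$ is NP-hard, while the ratio $K$ is attainable (Propositions 1 and 2).
* **Evenly spaced sleeves.** ICMS is strongly NP-hard, and the ratio $\lceil K^{1/3}\rceil$ is attainable (Propositions 1 and 2).
* **Evenly spaced sleeves, unit batches, zero-one requirements.** The ratio $2^{(\log N)^{1-\varepsilon}}$ is unattainable unless NP has quasi-polynomial time algorithms. The ratio $N^{1/(\log\log N)^{13}}$ is unattainable unless NP has subexponential time algorithms (Proposition 3 and its Corollary).

The last reduction follows Khot's plan: a homogeneous algebraic system, a low-degree test, and a Fourier analysis in which a solution saves one linear condition per edge. We let the edges have polylogarithmic size, which keeps the reduction quasi-polynomial. We also use a rank test over a subfield, which saves a condition on *every* edge. Scalar multiples of one solution then supply the covering.

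Section 2 states the model and the upper bounds. Sections 3 and 4 contain the reductions, and Section 5 lists what remains open.

## 2. PCB Assembly

### 2.1 Definitions and Assumptions

We use the model of [2, 3]. There are $K$ jobs, $m$ component types, and $m$ sleeves with retrieval times $d_1\le\dots\le d_m$. Job $k$ is a batch of $b^k$ boards, each requiring $r_i^k$ components of type $i$. A *setup* is a bijection $\pi$ from types to sleeves and takes time $\sigma$. All data are nonnegative integers. The processing time of a cluster $S$ of jobs is

$$f(S)=\min_\pi\sum_{k\in S}\sum_i b^k r_i^k d_{\pi(i)} ,$$

and is found by sorting. A partition of the jobs into $S_1,\dots,S_L$ costs $\sigma L+\sum_l f(S_l)$. We write OPT for the least cost. An algorithm has *ratio* $R$ if its partition always costs at most $R\cdot\mathrm{OPT}$.

The feederbank is *evenly spaced* if $d_j=\lceil j/2\rceil$. This describes equally spaced sleeves on both sides of the home position.

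An instance is *simple* if its feederbank is evenly spaced, every $b^k=1$, and every $r_i^k\in\{0,1\}$. We then identify a job with the set of types it requires. Two jobs may require the same set. Merging such jobs into one batch leaves OPT unchanged, since each job can use the best of the chosen setups.

The *length* $N$ of a simple instance is measured with all numbers in unary. Logarithms are to base 2.

### 2.2 Bounding the Processing-Setup Tradeoff

Processing time is superadditive.[3] On an evenly spaced feederbank, the familiar device of interleaving several lists gives an inequality in the other direction.

**Proposition 1.** ICMS has a polynomial time algorithm with ratio $K$. On evenly spaced feederbanks it has one with ratio $\lceil K^{1/3}\rceil$.

**Proof.** Let an optimal partition have $L$ clusters and total processing time $\Pi$. Superadditivity gives $\sum_k f(\{k\})\le\Pi$. Thus a separate setup for each job costs at most $K\sigma+\Pi\le K\cdot\mathrm{OPT}$.

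Now let the feederbank be evenly spaced. Take disjoint clusters $S_1,\dots,S_l$ with optimal setups $\pi_1,\dots,\pi_l$, and sort the types by $\min_a\pi_a(i)$. A type whose minimum is $j$ lands in position at most $lj$, and $\lceil lj/2\rceil\le l\lceil j/2\rceil$. Hence

$$f(S_1\cup\dots\cup S_l)\le l\sum_a f(S_a).\tag{1}$$

Put $R=\lceil K^{1/3}\rceil$. Return the cheaper of two partitions: a single cluster, and any partition into at most $R^2$ clusters of at most $R$ jobs each. If $L\le R$, then by (1) the first costs at most $\sigma+R\Pi$. If $L>R$, the second costs at most $R^2\sigma+R\Pi\le R(L\sigma+\Pi)$. ■

## 3. Computational Complexity of ICMS

We first show that the exponent in the ratio $K$ cannot be improved in the general model.

**Proposition 2.**

(a) For every $\varepsilon>0$, ICMS with arbitrary retrieval times and binary data is NP-hard to approximate within $K^{1-\varepsilon}$.

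(b) ICMS is strongly NP-hard on evenly spaced feederbanks.

**Proof.** Take a graph with $K$ vertices, edges numbered $1,\dots,E$, and chromatic number $\chi^*$. The vertices are the jobs. For each edge $e=\{u,v\}$ with $u<v$, create two pairs of component types, $U_e$ and $V_e$. Thus $m=4E$. Sleeves $2l-1$ and $2l$ form *level* $l$.

For $i\in U_e\cup V_e$ define a deadline

$$\ell_k(i)=\begin{cases}2e-1&\text{if }k=u,\ i\in U_e,\ \text{ or }\ k=v,\ i\in V_e,\\ 2e&\text{otherwise.}\end{cases}$$

A setup *respects* job $k$ if it places every type $i$ at level at most $\ell_k(i)$.

If a setup respects some job, induction on $e$ shows that $U_e\cup V_e$ fills levels $2e-1$ and $2e$. To respect $u$ it must put $U_e$ at level $2e-1$, and to respect $v$ it must put $V_e$ there. There are no other conditions. So a set of jobs is respected by a common setup exactly when it is independent in the graph.

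(a) Let $B=K^2m$. Give level $l$ the retrieval time $B^l$, and set

$$b^k=1,\qquad r_i^k=B^{2E-\ell_k(i)},\qquad \sigma=KmB^{2E}.$$

These numbers have polynomially many digits. A respected job takes time at most $\sigma/K$, so $\mathrm{OPT}\le(\chi^*+1)\sigma$. A job that is not respected takes at least $B^{2E+1}=K\sigma$.

A partition of cost $Y$ therefore yields a coloring with at most $Y/\sigma$ colors: use its clusters if $Y<K\sigma$, and $K$ colors otherwise. Ratio $R$ for ICMS thus gives ratio $2R$ for coloring. Zuckerman proved that the chromatic number is NP-hard to approximate within $K^{1-\varepsilon}$ for every $\varepsilon>0$, and (a) follows.[11]

(b) Give level $l$ the retrieval time $l$, and set $b^k=K$, $r_i^k=2E+1-\ell_k(i)$ and $\sigma=1$.

If $\ell_k(i)=l$, exactly $2l$ types have deadline at most $l$ for job $k$. So if $i$ lies beyond level $l$, some type with a smaller requirement lies within the first $l$ levels. Exchanging the two saves job $k$ at least $K$.

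All setups that respect $k$ give it the same processing time. This time must therefore be $f(\{k\})$, and any other setup costs at least $K$ more. Since $\chi^*\le K$, we obtain $\mathrm{OPT}=\chi^*+\sum_k f(\{k\})$. All data are polynomially bounded. ■

## 4. Approximation on an Evenly Spaced Feederbank

Part (a) uses rapidly growing distances, and by Proposition 1 it fails for evenly spaced sleeves unless P = NP. A large gap on such a machine requires a different construction.

A *system of order* $n=2^\nu$ consists of at most $n$ equations of degree at most two over $\mathbb F_2$, in unknowns $X_1,\dots,X_{n-1}$. Deciding whether such a system is solvable is NP-complete.[12]

**Proposition 3.** Given a system of sufficiently large order $n$ and a power of two $g\ge n$, one can construct, in deterministic time $g^{O(\log^{12}n)}$, an integer $B$ and a simple ICMS instance of length $g\le N\le g^{O(\log^{12}n)}$ such that

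* $\mathrm{OPT}\le B$ if the system is solvable;
* $\mathrm{OPT}>gB$ if it is not.

The proof occupies Sections 4.1 to 4.6.

### 4.1 Tools and Parameters

Degree always means total degree. We use the Schwartz–Zippel bound throughout: a nonzero polynomial of degree at most $D$ vanishes with probability at most $D/|S|$ when its variables are drawn independently and uniformly from a set $S$.

The only deep result needed is the low-degree test. We use Theorem 1.5 of Harsha, Kumar, Saptharishi and Sudan, which sharpens a theorem of Arora and Sudan.[13, 14]

**Low-degree test.** There is an absolute constant $\tau>0$ with the following property. Let $\psi:\mathbb F_q^c\to\mathbb F_q$ be a function, and let each line $\ell$ in $\mathbb F_q^c$ carry a polynomial $G_\ell$ of degree at most $D$. Suppose that $G_\ell(p)=\psi(p)$ with probability at least $\varepsilon$ for a random line $\ell$ and a random point $p\in\ell$. If $\varepsilon>\varepsilon_0>(D/q)^\tau$, then some polynomial of degree at most $D$ agrees with $\psi$ on at least an $\varepsilon-\varepsilon_0$ fraction of $\mathbb F_q^c$.

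Let $C=\lceil 25+4/\tau\rceil$, and set

$$c=5\nu+1,\qquad J=20\nu,\qquad D=10\nu J,\qquad h=8\binom{D+2}{2},$$

$$s=g^{6h},\qquad \delta=s^{-2h},\qquad q=\delta^{-C}.$$

Then $h=O(\nu^4)$. Each of $D^2$, $DJ$, $2D+1$ and $J+1$ is at most $1/\delta$, so each becomes at most $\delta^{24}$ when divided by $q$.

Let $F$ be the field of order $q$, and $F_0$ its subfield of order $s$. Both have characteristic two.

### 4.2 An Algebraic Test

**Matrices.** We begin with a standard linearization, used for example by Bhattiprolu, Guruswami, Lee and Ren.[15] In each equation replace $X_iX_j$ by $M_{ij}$, $X_i$ by $M_{0i}$, and 1 by $M_{00}$. Add the equations $M_{ij}=M_{ji}$ and $M_{ii}=M_{0i}$. This gives at most $n^3$ homogeneous linear equations. Let $\mathcal L\subseteq F^{n\times n}$ be their solution space.

A solution $X$ of the system, extended by $X_0=1$, gives $XX^T\in\mathcal L$. Conversely, a rank-one matrix in $\mathcal L$ is symmetric, so it is a multiple of some $XX^T$ with $X\ne0$. The equations $X_i^2=X_0X_i$ force $X_0\ne0$ and $X_i/X_0\in\{0,1\}$, and these ratios solve the system. Hence *if the system is unsolvable, every nonzero matrix in $\mathcal L$ has rank at least two.*

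**Polynomials.** Index rows and columns by $\{0,1\}^\nu$. Index the linear equations by $\{0,1\}^{3\nu}$, padding with trivial equations.

For $x\in F^\nu$, let $v(x)\in F^n$ list the values at $x$ of the multilinear Lagrange polynomials of $\{0,1\}^\nu$. The multilinear extension of $M$ is then $v(x)^TMv(y)$. Write $\xi=(x,y)$. Let $\Gamma(\xi,w)$ be the multilinear polynomial whose value at a Boolean point is the coefficient of $M_\xi$ in equation $w$.

Fix distinct $\omega_0,\dots,\omega_{2\nu+1}\in F$, with univariate Lagrange polynomials $I_0,\dots,I_{2\nu+1}$. For a polynomial $P(z_0,\xi,w)$ in $c$ variables put $P_j=P(\omega_j,\xi,w)$. The following identities encode membership in $\mathcal L$ by the sum-check method of Lund, Fortnow, Karloff and Nisan:[16]

$$\begin{aligned}
P&=\textstyle\sum_j I_j(z_0)P_j,\\
P_0&=P_0|_{w=0},\\
P_0&=(1-\xi_i)\,P_0|_{\xi_i=0}+\xi_i\,P_0|_{\xi_i=1} &&(1\le i\le2\nu),\\
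P_1&=\Gamma P_0,\\
P_{i+1}&=P_i|_{\xi_i=0}+P_i|_{\xi_i=1} &&(1\le i\le 2\nu),\\
P_{2\nu+1}&=0 .
\end{aligned}\tag{2}$$

The second and third lines say that $P_0$ is the multilinear extension of a matrix $M$. The first, fourth and fifth lines determine $P$ linearly from $M$. They give

$$P_{2\nu+1}=\sum_{\xi\in\{0,1\}^{2\nu}}\Gamma(\xi,w)M_\xi,$$

so the last line says that $M\in\mathcal L$. Thus the solutions of (2) are in linear bijection with $\mathcal L$. Each has degree at most $(2\nu+1)+7\nu\le10\nu$.

**The test.** Let $R_\iota P$ be the difference between the two sides of the $\iota$th of the $4\nu+4$ identities in (2). Choose uniformly and independently

* points $z\in F^c$ and $x\in F^\nu$;
* points $y_j,y_j'\in F_0^\nu$ and scalars $\kappa_j,\kappa_j'\in F_0$, for $j=1,2,3$;
* scalars $\theta_\iota,\theta'_\iota\in F$, for each identity.

Define

$$\Lambda(P)=\sum_{j=1}^3\kappa_jP_0(x,y_j,0)+\sum_\iota\theta_\iota\,(R_\iota P)(z).$$

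Define $\Lambda'$ in the same way from the primed choices, with the same $x$ and $z$. Together these two forms read $P$ at no more than $10\nu+10\le J$ points. Allowing repeated points, we may write

$$\Lambda(P)=\sum_{j=1}^J\rho_jP(z^j),\qquad \Lambda'(P)=\sum_{j=1}^J\rho'_jP(z^j),\tag{3}$$

where the points and coefficients do not depend on $P$.

**Proposition 4.**

(a) If the system is solvable, there is a nonzero $P$ of degree at most $10\nu$ such that $\Lambda(P)$ and $\Lambda'(P)$ are linearly dependent over $F_0$ for every outcome of the test.

(b) If the system is unsolvable, then every pair $(P,P')\ne(0,0)$ of polynomials of degree at most $D$ satisfies

$$\Pr[\Lambda(P)+\Lambda'(P')=0]\le 5\nu^2/s^2 .$$

**Proof.** (a) Take the solution of (2) that corresponds to $XX^T$. All the $R_\iota P$ vanish, and

$$P_0(x,y,0)=(X^Tv(x))\,(X^Tv(y)).$$

The second factor lies in $F_0$ when $y\in F_0^\nu$. So both values lie in $(X^Tv(x))\,F_0$.

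(b) Suppose first that $P$ or $P'$ violates an identity. The difference of its two sides has degree at most $2D$, so it vanishes at $z$ with probability at most $2D/q$. If it does not vanish, its random coefficient makes $\Lambda(P)+\Lambda'(P')$ uniform on $F$. The probability in question is then at most $(2D+1)/q\le s^{-2}$.

Otherwise $P$ and $P'$ correspond to matrices $M,M'\in\mathcal L$. By symmetry assume $M\ne0$, so that $M$ has rank at least two. Now

$$\Lambda(P)+\Lambda'(P')=v(x)^T\Big(\sum_j\kappa_jMv(y_j)+\sum_j\kappa_j'M'v(y_j')\Big).\tag{4}$$

Given a subspace of $F^n$ of dimension at most one, some linear functional vanishes on it but not on the column space of $M$. Applied to $Mv(y)$, this functional gives a nonzero multilinear polynomial in $y$. So $Mv(y_j)$ falls in the given subspace with probability at most $\nu/s$.

If the three vectors $Mv(y_j)$ span at most one dimension, then at least two of them fall in the span of their predecessors, which has dimension at most one. This has probability at most $3\nu^2/s^2$.

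If instead two of them are independent, the vector in parentheses in (4) vanishes with probability at most $s^{-2}$ over the $\kappa_j$. When that vector is nonzero, (4) vanishes with probability at most $\nu/q\le s^{-2}$ over $x$. The total is at most $(3\nu^2+2)/s^2$. ■

### 4.3 Creating the Jobs

The component types are the pairs $(p,\beta)\in F^c\times F$, so $m=q^{c+1}$. To define the jobs we pass a random surface through the points read by the test. This is a variant of the aggregation by curves of Arora, Lund, Motwani, Sudan and Szegedy.[17]

Fix distinct $t_1,\dots,t_J\in F$ and put $Z(t)=\prod_j(t-t_j)$. Let $\mathcal C$ be the space of bivariate polynomials over $F$ of degree at most $D$. It has dimension $h/8$. Call a tuple $(a_1,\dots,a_h)\in(F^2)^h$ *determining* if no nonzero member of $\mathcal C$ vanishes at all its points.

The expected number of nonzero members of $\mathcal C$ that vanish at $h/4$ independent uniform points is at most

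$$q^{h/8}(D/q)^{h/4}=(D^2/q)^{h/8}\le\tfrac12 .\tag{5}$$

In particular, at least half of all $h$-tuples are determining.

Create one job for each sequence of the following choices.

1. Choose an outcome of the test. Let $\gamma:F\to F^c$ be the curve of degree less than $J$ with $\gamma(t_j)=z^j$. For $G\in\mathcal C$ put $\bar\Lambda(G)=\sum_j\rho_jG(t_j,0)$ and $\bar\Lambda'(G)=\sum_j\rho'_jG(t_j,0)$.
2. Choose $p^0,p^1\in F^c$, and put $\phi(t,u)=\gamma(t)+Z(t)p^0+up^1$.
3. Choose $\theta\in F$ and two determining tuples $(a_i)$ and $(a_i')$.
4. Choose $\beta,\beta'\in F^h$ such that

$$\sum_i\beta_iG(a_i)=\theta\bar\Lambda(G),\qquad \sum_i\beta'_iG(a'_i)=\theta\bar\Lambda'(G)\qquad\text{for all }G\in\mathcal C.\tag{6}$$

The job is the set consisting of the types $(\phi(a_i),\beta_i)$ and $(\phi(a_i'),\beta_i')$ for $1\le i\le h$. It has at most $2h$ members.

Each of the two linear systems in (6) has exactly $q^{7h/8}$ solutions. The number of options at each step therefore does not depend on earlier choices, and a uniformly random job is obtained by choosing uniformly at each step. Counting the choices shows that $K\le q^{7h}$ and that $q$ divides $K$.

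The map $\phi$ has degree at most $J$, and $\phi(t_j,0)=z^j$. By (3), whenever $P\circ\phi\in\mathcal C$ we have

$$\bar\Lambda(P\circ\phi)=\Lambda(P),\qquad\bar\Lambda'(P\circ\phi)=\Lambda'(P).\tag{7}$$

For the rest of this section put

$$m_0=2m/s,\qquad L=gs^{2h-1}.$$

### 4.4 The Solvable Case

**Proposition 5.** If the system is solvable, there are $L$ sets of at most $m_0$ types each such that every job is contained in one of them.

**Proof.** Take $P$ from Proposition 4(a), and let $\mathrm{Tr}:F\to F_0$ be the trace. For nonzero $\lambda\in F$ define

$$T^\lambda=\{(p,\beta):\mathrm{Tr}(\lambda\beta P(p))=0\}.$$

When $P(p)\ne0$, exactly a $1/s$ fraction of the values $\beta$ qualify. Hence $|T^\lambda|\le(1/s+D/q)m\le m_0$.

Fix a job. The polynomial $P\circ\phi$ has degree at most $10\nu J=D$, so (6) and (7) give

$$\sum_i\beta_iP(\phi(a_i))=\theta\Lambda(P),\qquad\sum_i\beta'_iP(\phi(a'_i))=\theta\Lambda'(P).$$

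The right sides are dependent over $F_0$. The $2h$ summands on the left therefore span an $F_0$-space of dimension at most $2h-1$. At least $q/s^{2h-1}$ elements $\lambda\in F$ make $\mathrm{Tr}(\lambda\,\cdot)$ vanish on this space. So for a random nonzero $\lambda$, the job lies in $T^\lambda$ with probability at least $1/(2s^{2h-1})$.

Draw $L$ such values independently. A given job is missed with probability at most $e^{-g/2}$. Since $g\ge n$ and $n$ is large,

$$\ln K\le84\,Ch^3\ln g<g/2 .$$

Hence some draw misses no job. ■

### 4.5 The Unsolvable Case

We first put the low-degree test into list form, by a standard argument.

**Proposition 6.** For each $p\in F^c$ let $A_p\subseteq F$ have at most $1/\delta$ elements. There is a set $\mathcal P$ of at most $\delta^{-7}$ polynomials of degree at most $D$, depending only on these sets, with the following property. For every outcome of Step 1, with probability at least $1-\delta$ over Step 2, each $G\in\mathcal C$ satisfying

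$$\Pr_{a\in F^2}[G(a)\in A_{\phi(a)}]\ge\delta\tag{8}$$

equals $P\circ\phi$ for some $P\in\mathcal P$.

**Proof.** Let $\mathcal P$ consist of all $P$ of degree at most $D$ with $\Pr_p[P(p)\in A_p]\ge\delta^5$.

Suppose that it contains $R=\delta^{-7}$ distinct members. Outside a fraction $R^2D/q$ of the points, these take distinct values, of which at most $1/\delta$ lie in $A_p$. Averaging over $p$ gives

$$\delta^{-2}=R\delta^5\le\delta^{-1}+R^3D/q\le\delta^{-1}+1,$$

which is false. This proves the bound on $|\mathcal P|$.

Put $A'_p=A_p\setminus\{P(p):P\in\mathcal P\}$. Suppose that, for some outcome of Step 1, the conclusion fails with probability greater than $\delta$. An offending $G$ agrees with each $P\circ\phi$ on at most a $DJ/q$ fraction of $F^2$. Hence $G(a)\in A'_{\phi(a)}$ for at least a $\delta/2$ fraction of the points $a$.

On each line $\ell$, choose $G_\ell$ of degree at most $D$ to maximize the number of $p\in\ell$ with $G_\ell(p)\in A'_p$. For each $t$ with $Z(t)\ne0$, and conditional on $p^1\ne0$, the map $u\mapsto\phi(t,u)$ parametrizes a uniformly random line. The polynomial $G(t,\cdot)$ is a candidate for $G_\ell$ on that line. Therefore

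$$\Pr_{\ell,\,p\in\ell}[G_\ell(p)\in A'_p]\ge\delta^2/2-(J+1)/q\ge\delta^2/4 .$$

Choose $\psi(p)$ uniformly from $A'_p$ when this set is nonempty. Otherwise let $\psi(p)$ be the $(D+1)$st power of the first coordinate of $p$. For some such choice of $\psi$ we have $\Pr[G_\ell(p)=\psi(p)]\ge\delta^3/4$.

Our choice of $C$ gives $\delta^4>(D/q)^\tau$. The low-degree test therefore provides a polynomial $Q$ of degree at most $D$ that agrees with $\psi$ on a fraction at least $\delta^3/4-\delta^4\ge\delta^4$ of the points. It agrees with the $(D+1)$st power on a fraction at most $(D+1)/q$. Thus $\Pr_p[Q(p)\in A'_p]\ge\delta^5$.

It follows that $Q\in\mathcal P$. But then $Q(p)$ never lies in $A'_p$, a contradiction. ■

**Proposition 7.** If the system is unsolvable, every set $T$ of at most $g^2m_0/2$ types contains at most $K/(g^2L)$ jobs.

**Proof.** Put $\mu=g^2/s$, so that $|T|\le\mu m$. Let $T_p=\{\beta:(p,\beta)\in T\}$ and $\mu_p=|T_p|/q$. Fix a nontrivial additive character $\chi:F\to\{\pm1\}$, and write

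$$\widehat T_p(\alpha)=\mathbb E_{\beta\in F}\,\mathbf 1[\beta\in T_p]\,\chi(\alpha\beta).$$

Then

$$|\widehat T_p(\alpha)|\le\mu_p,\qquad\sum_\alpha\widehat T_p(\alpha)^2=\mu_p,\qquad\mathbb E_p\,\mu_p\le\mu .\tag{9}$$

For $G\in\mathcal C$, and for a polynomial $P$ on $F^c$, define

$$H_\phi(G)=\mathbb E_{a\in F^2}|\widehat T_{\phi(a)}(G(a))|,\qquad H(P)=\mathbb E_{p\in F^c}|\widehat T_p(P(p))|.$$

*Fourier expansion.* Fix Steps 1 to 3. The vector $\beta$ is uniform on a coset of the orthogonal complement of the space $\{(G(a_i))_i:G\in\mathcal C\}$. So $\mathbb E_\beta\,\chi(\sum_i\alpha_i\beta_i)$ is zero unless $\alpha=(G(a_i))_i$ for some $G\in\mathcal C$. Such a $G$ is unique, and the expectation is then $\chi(\theta\bar\Lambda(G))$. Expanding each indicator gives

$$\Pr_\beta[\beta_i\in T_{\phi(a_i)}\text{ for all }i]=\sum_{G\in\mathcal C}\chi(\theta\bar\Lambda(G))\prod_i\widehat T_{\phi(a_i)}(G(a_i)).$$

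Multiply by the corresponding formula for $\beta'$ and average over $\theta$. Only the pairs with $\bar\Lambda(G)+\bar\Lambda'(G')=0$ remain. Take absolute values, and replace each determining tuple by $h$ independent uniform points, which costs a factor of at most 2 per tuple. The fraction of jobs contained in $T$ is thus at most $4\,\mathbb E\,W$, where the expectation is over Steps 1 and 2 and

$$W=\sum_{G,G'\in\mathcal C}\mathbf 1[\bar\Lambda(G)+\bar\Lambda'(G')=0]\;H_\phi(G)^hH_\phi(G')^h .$$

*Small terms.* For every $\phi$, the Cauchy–Schwarz inequality gives

$$\sum_GH_\phi(G)^{h/2}\le\mathbb E_{a_1,\dots,a_{h/4}}\sum_G\prod_{i\le h/4}\widehat T_{\phi(a_i)}(G(a_i))^2\le2 .\tag{10}$$

To see the second inequality, consider the evaluation map $G\mapsto(G(a_i))_{i\le h/4}$. Each of its nonempty fibers has the size of its kernel. By (9), the inner sum is at most this size, whose expectation is at most $3/2$ by (5).

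Since $H_\phi\le1$, it follows that $W\le4$ always. Put $\eta=s^{-4}$, and call $G$ *heavy* if $H_\phi(G)>\eta$. By (10), the pairs in which $G$ or $G'$ is not heavy contribute at most $8\eta^{h/2}=8\delta$ to $W$.

*Heavy terms.* Let $A_p=\{\alpha:|\widehat T_p(\alpha)|\ge\eta/2\}$. By (9), $|A_p|\le4/\eta^2\le1/\delta$. A heavy $G$ has $G(a)\in A_{\phi(a)}$ with probability at least $\eta/2\ge\delta$, so it satisfies (8). Let $\mathcal P$ be the set given by Proposition 6.

We next compare averages over the surface with averages over $F^c$. Fix Step 1. The points $\phi(t,u)$ and $\phi(t',u')$ are independent and uniform whenever $Z(t)u'\ne Z(t')u$. This condition fails for at most a $(J+1)/q$ fraction of the pairs. Hence every function $\psi:F^c\to[0,1]$ satisfies

$$\mathbb E_\phi\big(\mathbb E_a\psi(\phi(a))-\mathbb E_p\psi(p)\big)^2\le(J+1)/q .$$

Apply this to $\psi(p)=|\widehat T_p(P(p))|$ for each $P\in\mathcal P$. By Markov's inequality and a union bound, the two averages differ by at most $\delta$ for all these $P$, except with probability $\delta^{-9}(J+1)/q\le\delta$.

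Outside an event of probability at most $2\delta$, then, each heavy $G$ equals $P\circ\phi$ for some $P\in\mathcal P$ with

$$H(P)\ge H_\phi(G)-\delta\ge H_\phi(G)/2 .$$

Distinct $G$ give distinct $P$. The exceptional event contributes at most $8\delta$ to $\mathbb E\,W$. Using (7), we conclude that

$$\mathbb E\,W\le16\delta+4^h\sum_{P,P'\in\mathcal P}\Pr[\Lambda(P)+\Lambda'(P')=0]\;H(P)^hH(P')^h .\tag{11}$$

*Applying the test.* By (9), $H(P)\le\mu$. The members of $\mathcal P$ take distinct values outside a fraction $|\mathcal P|^2D/q$ of the points. So (9) also gives

$$\sum_{P\in\mathcal P}H(P)^2\le\mathbb E_p\sum_{P\in\mathcal P}\widehat T_p(P(p))^2\le\mu+|\mathcal P|^3D/q\le2\mu .$$

Hence $\sum_{P\in\mathcal P}H(P)^h\le2\mu^{h-1}$.

The pair $(0,0)$, if present, contributes at most $\mu^{2h}$ to the sum in (11). By Proposition 4(b), all other pairs together contribute at most

$$\frac{5\nu^2}{s^2}\cdot4\mu^{2h-2}=\frac{20\nu^2}{g^4}\,\mu^{2h}\le\mu^{2h}.$$

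Finally, $\mu^{2h}=g^{4h}\delta$ and $\delta=g/(sL)$. The fraction of jobs contained in $T$ is therefore at most

$$64\delta+8\cdot4^hg^{4h}\delta\le g^{5h}\delta=\frac{g^{1-h}}L\le\frac1{g^2L}.\qquad■$$

### 4.6 Total Manufacturing Time

**Proof of Proposition 3.** Use the jobs of Section 4.3 with unit batches and an evenly spaced feederbank. Set

$$\sigma=Km_0/L,\qquad B=(2h+1)Km_0 .$$

Here $\sigma$ is an integer, because $L$ divides $q$ and $q$ divides $K$.

Suppose that the system is solvable. Assign each job to a set from Proposition 5 that contains it. For each resulting cluster, load that set into the nearest sleeves. Setups take at most $L\sigma=Km_0$ in all, and each job takes at most $2hm_0$. Thus $\mathrm{OPT}\le B$.

Suppose that the system is unsolvable, and consider any partition with any setups. If there are at least $g^2L/2$ clusters, the setups alone take at least $g^2Km_0/2$.

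Otherwise, apply Proposition 7 to the types in the first $g^2m_0/2$ sleeves of each setup. Fewer than $K/2$ jobs find all their types in these sleeves. Each remaining job needs a retrieval that takes at least $g^2m_0/4$.

In both cases the cost is at least $g^2Km_0/8$. This exceeds $gB$, since $g\ge n>8(2h+1)$ for large $n$.

The fields and the jobs can be constructed by exhaustive enumeration, and the instance written in unary, in time

$$q^{O(h)}=g^{O(h^3)}=g^{O(\nu^{12})}.$$

Also $N\ge m\ge g$. ■

Two choices of $g$ now give the principal result.

**Corollary.** Consider polynomial time algorithms for simple instances of ICMS.

(a) For any fixed $0<\varepsilon<1$, none has ratio $2^{(\log N)^{1-\varepsilon}}$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}\big(2^{(\log n)^{O(1)}}\big)$.

(b) None has ratio $N^{1/(\log\log N)^{13}}$, unless $\mathrm{NP}\subseteq\bigcap_{\alpha>0}\mathrm{DTIME}\big(2^{n^\alpha}\big)$.

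**Proof.** An algorithm whose ratio is at most $g$ on the instance of Proposition 3 decides whether the system is solvable.

(a) Take $\log g=\nu^A$ with $A=\lceil13/\varepsilon\rceil$. Then $\log N=O(\nu^{A+12})$, so $(\log N)^{1-\varepsilon}=O(\nu^{A-1})$. This is at most $\log g$ for large $n$. The total running time is quasi-polynomial in $n$.

(b) Fix a rational $\alpha>0$ and take $\log g=\lceil n^\alpha\rceil$. Then $\log\log N\ge\alpha\nu$, and for large $n$

$$\frac{\log N}{(\log\log N)^{13}}\le\frac{O(\nu^{12})\log g}{(\alpha\nu)^{13}}\le\log g .$$

The total running time is $2^{O(n^{2\alpha})}$. Since $\alpha$ is arbitrary and every NP problem reduces to solvability in polynomial time, the inclusion follows. ■

## 5. Future Directions and Conclusions

With arbitrary retrieval times and binary data, no polynomial time heuristic improves on the exponent attained by giving each job its own setup, unless P = NP. Even spacing lowers the attainable ratio to $\lceil K^{1/3}\rceil$. Yet constant and polylogarithmic ratios remain impossible there unless NP has quasi-polynomial time algorithms. These are worst-case statements, and they are consistent with the good performance of neighborhood search on the test problems in [3].

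Propositions 5 and 7 also apply to the job grouping problem.[5] They separate instances that fit into $L$ magazines of capacity $m_0$ from instances that need at least $g^2L$ magazines even at capacity $g^2m_0/2$.

Three questions remain open. First, for evenly spaced sleeves our lower bounds fall short of a fixed power of $K$, so the best ratio is undetermined. Second, on that feederbank we have proved only strong NP-hardness from the assumption P $\ne$ NP. Third, Proposition 2(a) uses exponentially large numbers, and we have not shown that it holds for polynomially bounded data.
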